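# Minimax Rates for Linear Multidimensional Regression with Arbitrary Patterns of Interactive Fixed-Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multidimensional panel, fixed-effects can interact in many patterns, from $\lambda_i\delta_j\gamma_t$ to $a_{ij}b_{it}c_{jt}$. This paper finds the minimax rate for the slope under every fixed sum of such products. The setting has one regressor with an idiosyncratic component, effects of arbitrary strength, conditionally sub-Gaussian errors with unknown dependence, and dimensions that grow as powers of the sample size $N$. The rate is $N^{-1/2}+N^{\kappa/2-1}$, with no logarithmic factors, where $\kappa$ is computed from the index sets by a greedy rule. The lower bound gives two slopes that generate exactly the same data, both with uncorrelated and homoskedastic errors. A min–max within estimator, which is not claimed to be computationally practical, attains the bound. In three dimensions the parametric rate is lost exactly when two pair effects are multiplied together, and this remains so under i.i.d. normal errors.

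***Keywords***: Multidimensional panel data; interactive fixed-effects; minimax lower bounds

## 1 Introduction

An analyst with data on products $i$, stores $j$ and periods $t$ must decide how unobserved heterogeneity may interact over these indices. In the regression
$$Y_{ijt}=X_{ijt}\beta+A_{ijt}+\varepsilon_{ijt},$$
a term $\lambda_i\delta_j\gamma_t$ in $A_{ijt}$ describes a common shock with separate product and store sensitivities. A term $\lambda_{ij}f_t$ gives each product–store pair its own sensitivity, and $\lambda_{ij}f_{jt}$ also gives each store its own shocks. The product $a_{ij}b_{it}c_{jt}$ nests all three, and is the interactive counterpart of the usual additive effects $a_{ij}+b_{it}+c_{jt}$.

Freeman (2022) treats the first specification. With strong effects of known rank, his weighted-within estimator converges at the parametric rate $N^{-1/2}$, where $N=N_1N_2N_3$. He contrasts this with the denser specifications of Kapetanios et al. (2021) and Feng et al. (2024), and describes the choice as a trade-off between flexibility and precision. That comparison is between the rates of particular estimators. It leaves open which specifications force a slower rate on every estimator of a common slope, and how much slower.

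This paper answers both questions, in any number of dimensions. It considers one regressor with an idiosyncratic component, a bounded number of interactive terms of arbitrary strength, and dimensions that grow as powers of $N$. Errors are sub-Gaussian given the regressor and the fixed-effects, with otherwise unknown distribution. Each specification has an index $\kappa\in[0,2)$, defined in (3), and the minimax rate is
$$N^{-1/2}+N^{\kappa/2-1}.$$
Table 1 lists the three-dimensional cases.

| Terms in $A_{ijt}$ | $\kappa$ | Minimax rate | Rate with equal sizes | Bias uniformly $o(N^{-1/2})$ possible? |
|---|---|---|---|---|
| $a_{ij}+b_{it}+c_{jt}$ | $0$ | $N^{-1/2}$ | $N^{-1/2}$ | yes |
| $\lambda_i\delta_j\gamma_t$ | $1-\min_n w_n$ | $N^{-1/2}$ | $N^{-1/2}$ | yes |
| $\lambda_{ij}f_t$ | $1$ | $N^{-1/2}$ | $N^{-1/2}$ | no |
| $\lambda_{ij}f_{jt}$ | $1+w_2$ | $(N_1N_3)^{-1/2}$ | $N^{-1/3}$ | no |
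| $a_{ij}b_{it}c_{jt}$ | $1+\max_n w_n$ | $(N/\max_nN_n)^{-1/2}$ | $N^{-1/3}$ | no |

**Table 1.** Three dimensions, with $N_n\asymp N^{w_n}$. A sum of terms has the rate of its slowest term.

The first contribution is the lower bound. Any regressor with bounded mean squares is the expectation of a single random interactive term. After scaling by $\delta\asymp N^{\kappa/2-1}$, the deviation of that term from its expectation is an admissible error. A slope of $\delta$ can then be rewritten as a slope of $-\delta$ without changing the data.

The second contribution is a matching estimator. A within transformation built from two guesses of the fixed-effects removes them if either guess is right. Maximising the resulting slope over one guess and minimising over the other gives an estimator that never has to learn the fixed-effects. Its error is controlled by a packing bound for polynomial families of subspaces, Lemma A.1, which may be of independent interest.

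The closest optimality results concern two-dimensional panels, the setting of Bai (2009) and Moon and Weidner (2015). Zhu (2019) shows that the parametric rate is minimax at any factor strength under i.i.d. normal errors. Armstrong et al. (2022) allow more general errors and reach that rate when the two dimensions are proportional. The instrument used here is chosen in the spirit of their weights. Two dimensions admit only one interaction pattern, which has $\kappa=1$, so the slower rates in Table 1 do not arise there. Kapetanios et al. (2021) and Feng et al. (2024) develop estimators for heterogeneous slopes under multi-level factors, and are not concerned with minimax rates.

Several ideas are borrowed. The estimator builds on the robustness property in Freeman's Corollary 1, where accurate proxies in one dimension are enough. Robins et al. (2007) and Cui and Tchetgen Tchetgen (2019) select doubly robust estimators by varying one nuisance fit while holding the other fixed. Chudik et al. (2011) treat weak factors as a form of weak dependence. The lower bound uses a complex product that goes back to Salem and Zygmund (1947). The bound under normal errors trades a hidden signal for noise variance, as in Ingster et al. (2010).

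Section 2 sets out the model, Section 3 states the results, Section 4 discusses them and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

Fix $d\ge2$ and write $[d]=\{1,\dots,d\}$. The model is
$$Y=X\beta+A+\varepsilon,\qquad Y,X,A,\varepsilon\in\mathbb R^{N_1\times\dots\times N_d},\quad\beta\in\mathbb R. \tag{1}$$
A *pattern* $\mathcal S$ is a non-empty collection of non-empty proper subsets of $[d]$. The analyst specifies patterns $\mathcal S_1,\dots,\mathcal S_L$, with $L$ fixed and repetitions allowed. The set $\mathbb A$ of fixed-effects consists of all arrays
$$A_i=\sum_{\ell=1}^L\ \prod_{S\in\mathcal S_\ell}\varphi^{\ell,S}_{i_S},\qquad i=(i_1,\dots,i_d),\quad i_S=(i_n)_{n\in S}. \tag{2}$$
The *blocks* $\varphi^{\ell,S}$ are unrestricted real arrays. Terms may therefore be strong, weak or zero, and $L$ is only an upper bound. Freeman's model has every $\mathcal S_\ell=\{\{1\},\dots,\{d\}\}$. A pattern with a single set gives an additive effect.

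The analysis conditions on $X$ and $A$, so their relationship is unrestricted. The conditional law of $\varepsilon$ belongs to the class $\mathcal E$ of laws with
$$\mathbb E\exp\langle v,\varepsilon\rangle\le\exp(\|v\|^2)\quad\text{for all arrays }v .$$
The unit scale is a normalisation, which the estimator below does not use. Such errors have mean zero. Up to scale, $\mathcal E$ contains independent heteroskedastic sub-Gaussian errors and all their linear transformations of bounded spectral norm. The minimax risk is
$$R(X)=\inf_{\widehat\beta}\ \sup_{\beta\in\mathbb R,\ A\in\mathbb A,\ \mathrm{law}(\varepsilon)\in\mathcal E}\mathbb E|\widehat\beta-\beta| .$$

**Assumption 1 (Sample sizes).** $N:=\prod_nN_n\to\infty$ and $N_n\asymp N^{w_n}$, for fixed $w_n>0$ that sum to one.

Put $w(S)=\sum_{n\in S}w_n$ and $N_S=\prod_{n\in S}N_n$. Order the sets in a pattern so that $w(S_1)\ge\dots\ge w(S_m)$, breaking ties in any fixed way, and let $U_k=S_1\cup\dots\cup S_k$. If $U_m\ne[d]$, set $\kappa(\mathcal S)=0$. Otherwise set
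$$\kappa(\mathcal S)=\min\big\{w(U_{k-1})+w(S_k):\ k\ge2,\ U_{k-1}\ne[d]\big\}. \tag{3}$$
The index of the specification is $\kappa=\max_\ell\kappa(\mathcal S_\ell)$.

To read (3), merge the $k-1$ largest blocks into one block indexed by $U_{k-1}$. Given the remaining blocks, the term is linear in the merged one. Then $N^{\kappa(\mathcal S)}$ is the order of the number of linear parameters times the number of remaining parameters, at the best choice of $k$.

### 2.1 Notation and preliminaries

Arrays are identified with vectors in $\mathbb R^N$, with Euclidean norm $\|\cdot\|$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm and $\sigma_j(\cdot)$ the $j$th largest singular value. The vectors $g$ and $g'$ are independent standard normal. Random signs are independent and uniform on $\{-1,1\}$. Constants $c,C>0$, and those implicit in $\lesssim$, depend only on the specification and the constants in the assumptions.

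The following published results are used.

* **Comparison** (Talagrand; see Vershynin 2018, Section 8.6). If $\mathbb E\exp\langle v,\xi\rangle\le\exp(K^2\|v\|^2)$ for all $v$, then $\mathbb E\sup_{v\in T}|\langle v,\xi\rangle|\le CK\,\mathbb E\sup_{v\in T}|\langle v,g\rangle|$ for every bounded set $T$.
* **Dudley's inequality** (ibid., Section 8.1). $\mathbb E\sup_{v\in T}\langle v,g\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(T,\rho)}\,d\rho$, where $\mathcal N(T,\rho)$ is the covering number at radius $\rho$.
* **Hanson–Wright** (ibid., Section 6.2). For random signs $s$ and a matrix $G$ with zero diagonal and $\|G\|\le c$, $\mathbb E\exp(s^\top Gs)\le\exp(C\|G\|_F^2)$.
* **Bhatia and Kittaneh (1990).** For symmetric matrices, $\sigma_j(T_1T_2)\le\sigma_j\big((T_1^2+T_2^2)/2\big)$ for all $j$.

## 3 Estimation

### 3.1 Lower bound

A *line* of an array is obtained by fixing all of its indices but one.

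**Assumption 2 (Bounded regressor).** On every line, the mean of $X_i^2$ is at most $K^2$.

**Theorem 1 (Observational equivalence).** *Let Assumptions 1 and 2 hold and let $\kappa>0$. There is $c>0$ such that, with $\delta=cN^{\kappa/2-1}$, some random array $Y$ has two representations*
$$Y=X\delta+A^++\varepsilon^+=-X\delta+A^-+\varepsilon^- .$$
*In each, $A^\pm\in\mathbb A$ consists of a single term, and $\varepsilon^\pm$ is independent of $A^\pm$, has law in $\mathcal E$ and has identity covariance matrix. Consequently $R(X)\ge\delta$, and every estimator with finite worst-case risk has worst-case absolute bias at least $\delta$.*

Theorem 1 applies to each regressor that satisfies Assumption 2, so the bound does not come from a specially chosen design. Knowing the error covariance does not help, since both representations satisfy the Gauss–Markov conditions with unit variance. Knowing the other $L-1$ terms does not help either.

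### 3.2 Min–max within estimator

For term $\ell$, take $k$ that attains the minimum in (3). Multiply the blocks with $S\subseteq U_{k-1}$ into one array $a^\ell$ with $p_\ell=N_{U_{k-1}}$ entries, and collect the other blocks in $\theta^\ell\in\mathbb R^{q_\ell}$. If $U_m\neq[d]$, merge all the blocks, so that $p_\ell=N_{U_m}$ and $q_\ell=0$. The term is then $B_\ell(\theta^\ell)a^\ell$, where $B_\ell$ is an $N\times p_\ell$ matrix of polynomials of degree at most $2^d$. By construction,
$$q_\ell\lesssim p_\ell,\qquad p_\ell q_\ell\lesssim N^\kappa,\qquad p:=\sum_{\ell=1}^L p_\ell\lesssim N^{1-\min_nw_n}. \tag{4}$$

To hold two guesses at once, list every term twice, with separate parameters:
$$B(\theta)=\big[B_1(\theta^1),\dots,B_L(\theta^L),\,B_1(\theta^{L+1}),\dots,B_L(\theta^{2L})\big].$$
Take the orthogonal projections onto the column space of $B(\theta)$, for those $\theta$ at which its rank is maximal, and let $\mathcal P$ be the closure of this set. Write $\mathcal P(A)=\{P\in\mathcal P:PA=A\}$, and define
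$$\omega(Z)=\mathbb E\sup_{P\in\mathcal P}|\langle PZ,g\rangle|,\qquad\Lambda=\mathbb E\sup_{P\in\mathcal P}|\langle Pg',g\rangle| .$$

**Algorithm 1 (Min–max within estimator).**

1. Choose an instrument $Z\in\mathbb R^N$ that minimises
$$\frac{\|Z\|}{\sqrt N}+\frac{\|Z\|_\infty}{\log N}+\frac{\omega(Z)}{\Lambda}\quad\text{subject to}\quad\langle(I-P)Z,X\rangle\ge N\ \text{ for all }P\in\mathcal P .$$
If no $Z$ is feasible, report $\widehat\beta=0$.
2. For each $P\in\mathcal P$, form the within estimate $b(P)=\langle(I-P)Z,Y\rangle/\langle(I-P)Z,X\rangle$.
3. Report $\displaystyle\widehat\beta=\inf_{A'\in\mathbb A}\ \max_{P\in\mathcal P(A')}b(P)$.

The quantity $\Lambda$ measures the cost of searching over all the transformations in $\mathcal P$.

**Proposition 1 (Cost of the search).** *Under Assumption 1, $\mathbb E\sup_{P\in\mathcal P}\|Pg\|^2\lesssim p$ and $\Lambda\lesssim N^{\kappa/2}+\sqrt p$.*

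Some variation in $X$ must survive the transformations. The next assumption plays the role of the decomposition $X=\Gamma_X+\eta$ in Freeman (2022).

**Assumption 3 (Idiosyncratic variation).** $X=\Gamma+\eta$, where (i) $\|\Gamma\|_\infty\le K$; (ii) $\mathbb E[\exp\langle v,\eta\rangle\mid\Gamma]\le\exp(K^2\|v\|^2)$ for all $v$; and (iii) $\|\eta\|^2\ge N/K^2$ with probability approaching one.

Neither component is observed, and no rank or smoothness restriction is placed on $\Gamma$. In the statements below, $O_p$ and $o_p$ refer to the distribution of $X$. Expectations are conditional on $X$, and suprema are taken as in the definition of $R(X)$.

**Theorem 2 (Upper bound).** *Under Assumptions 1 and 3, the estimator in Algorithm 1 satisfies*
$$\sup\mathbb E|\widehat\beta-\beta|=O_p\big(N^{-1/2}+N^{\kappa/2-1}\big).$$
*If $\kappa<1$, then also*
$$\sup\mathbb E\left|\widehat\beta-\beta-\frac{\langle Z,\varepsilon\rangle}{\langle Z,X\rangle}\right|=o_p(N^{-1/2}). \tag{5}$$

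**Corollary 1 (Minimax rate).** *Under Assumptions 1 and 3, the ratio of $R(X)$ to $N^{-1/2}+N^{\kappa/2-1}$ is bounded away from zero and infinity in probability. The parametric rate is therefore attainable if and only if $\kappa\le1$. It is attainable with worst-case bias $o_p(N^{-1/2})$ if and only if $\kappa<1$.*

For inference, let $\widehat P$ minimise $\|(I-P)(Y-X\widehat\beta)\|$ over $\mathcal P$. Put $\widehat\varepsilon=(I-\widehat P)(Y-X\widehat\beta)$ and $\widehat{\rm se}=(\sum_iZ_i^2\widehat\varepsilon_i^{\,2})^{1/2}/\langle Z,X\rangle$.

**Corollary 2 (Asymptotic normality).** *Let Assumptions 1 and 3 hold and let $\kappa<1$. Then $(\widehat\beta-\beta)/\widehat{\rm se}\to_d\mathcal N(0,1)$, uniformly over $\beta$, $A\in\mathbb A$, and the laws in $\mathcal E$ with independent entries whose variances exceed a fixed positive constant.*

### 3.3 Independent normal errors

The errors in Theorem 1 are uncorrelated but dependent, and their law depends on $X$. In three dimensions, neither feature is responsible for the boundary at $\kappa=1$. Consider the submodel
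$$X=A+\eta,\qquad Y=X\beta+A+\varepsilon,\qquad A\in\mathbb A,\quad\|A\|_\infty\le1, \tag{6}$$
where $A$ is non-random and $\eta,\varepsilon$ are independent arrays. Each has i.i.d. centred normal entries with an unknown variance in $[1/2,1]$. Theorem 2 covers this submodel.

**Theorem 3 (Lower bound under normal errors).** *Let Assumption 1 hold, with $d=3$ and $\kappa>1$. For every estimator there is a distribution in (6) under which $|\widehat\beta-\beta|\ge c\,r_N$ with probability at least $1/3$, where*

*(i) $r_N=N^{-1/2+(\kappa-1)/4}$;*

*(ii) $r_N=N^{\kappa/2-1}$ if the specification contains a term $a_{ij}b_{it}c_{jt}$ and $w_1=w_2\ge w_3$.*

Part (ii) matches Theorem 2. With equal sizes, a single product of three pair effects slows the optimal rate from $N^{-1/2}$ to $N^{-1/3}$, even under i.i.d. normal errors.

## 4 Discussion

### 4.1 Flexibility and precision

In three dimensions $\kappa>1$ exactly when some term multiplies two different pair effects. Moving from $\lambda_i\delta_j\gamma_t$ to $\lambda_{ij}f_t$ therefore costs nothing in the rate, although it makes a bias of order $N^{-1/2}$ unavoidable. Allowing store-specific shocks $\lambda_{ij}f_{jt}$ costs much more. The rate becomes $(N_1N_3)^{-1/2}$, so in the worst case all the stores together give the same order of precision as one store.

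Freeman (2022) conjectures that overstating the rank leaves inference valid. Corollary 2 establishes this for the present estimator, under independent errors, whenever $\kappa<1$. For dense patterns, Theorem 1 shows that guarding against one further term of unknown strength can already change the rate.

In higher dimensions overlapping blocks need not be costly. With equal sizes, the product of all $s$-way effects has $\kappa=2s/d$, so it permits the parametric rate exactly when $s\le d/2$. Nor does the number of parameters determine the rate. With five equal dimensions, $a_{ijk}b_{jkl}c_t$ and $a_{ijk}b_{jkl}c_{lt}$ have the same two largest blocks. The first has $\kappa=1$ and rate $N^{-1/2}$, while the second has $\kappa=6/5$ and rate $N^{-2/5}$.

### 4.2 Limits of the results

The bounds are uniform over the strength of the fixed-effects. They do not rule out faster convergence when every term is known to be strong. Algorithm 1 shows what is statistically attainable, and no polynomial-time implementation is offered. It is thus not a practical substitute for the weighted-within estimator, whose theory also allows several regressors and heavier tails.

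If the errors are restricted to be i.i.d., Theorem 2 still holds, but its sharpness for $\kappa>1$ is proved only in the case of Theorem 3(ii). For $\lambda_{ij}f_{jt}$ with equal sizes, the results here place the i.i.d. normal rate between $N^{-5/12}$ and $N^{-1/3}$.

## 5 Conclusion

For effects of arbitrary strength and sub-Gaussian errors of unknown form, and under Assumptions 1 and 3, one combinatorial index determines what a fixed-effects specification costs in precision. When $\kappa<1$, the parametric rate is attainable with negligible bias. When $\kappa=1$, the rate survives but a bias of the same order cannot be removed. When $\kappa>1$, the best rate is $N^{\kappa/2-1}$, because slopes that far apart can generate identical data.

## A Appendix: Proofs

### A.1 Proofs of main results

**Proof of Theorem 1.** Choose a pattern with $\kappa(\mathcal S)=\kappa$, and set all other terms to zero. Discard each $S_k$ with $S_k\subseteq U_{k-1}$, by setting its block to one, and relabel. Then $U_1\subsetneq\dots\subsetneq U_m=[d]$, $m\le d$, and by (3)
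$$N_{U_{k-1}}N_{S_k}\gtrsim N^\kappa,\qquad k=2,\dots,m. \tag{A.1}$$

*Step 1: a random term with mean $X$.* For a real vector $h$ and random signs $s$ of the same length, define $\psi(0,s)=0$ and otherwise
$$\psi(h,s)=\|h\|\ \mathrm{Im}\prod_z\Big(1+\sqrt{-1}\,\frac{s_zh_z}{\|h\|}\Big).$$
The coefficient of $s_z$ in the multilinear expansion of $\psi$ is $h_z$. The product has squared modulus $\prod_z(1+h_z^2/\|h\|^2)\le e$. Hence
$$\mathbb E[\psi(h,s)s_z]=h_z,\qquad\psi(h,s)^2\le e\|h\|^2. \tag{A.2}$$

Let $s^2,\dots,s^m$ be independent arrays of random signs, with $s^k$ indexed by $S_k$. Arrays $H^k$ indexed by $U_k$ are defined downwards from $H^m=X$. Write an index of $H^k$ as $(x,y,z)$, where the three parts refer to the dimensions in $G=U_{k-1}\cap S_k$, $U_{k-1}\setminus S_k$ and $S_k\setminus U_{k-1}$. Set
$$H^{k-1}(x,y)=\psi\big(H^k(x,y,\cdot),\,s^k(x,\cdot)\big).$$
Let $T^k$ be the entrywise product $H^ks^{k+1}\cdots s^m$, viewed as a $d$-dimensional array. Let $\mathcal F_k$ be generated by $s^{k+1},\dots,s^m$. Then $T^k$ is $\mathcal F_k$-measurable, and (A.2) gives $\mathbb E[T^{k-1}\mid\mathcal F_k]=T^k$. Thus $T:=T^1$ is a single term with pattern $\mathcal S$, and $\mathbb ET=T^m=X$.

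*Step 2: its fluctuations.* Fix an array $v$ and $k\ge2$, and condition on $\mathcal F_k$. Let $V(x,y,z)$ be the sum of $v\,s^{k+1}\cdots s^m$ over the dimensions outside $U_k$. By Cauchy–Schwarz, $\|V\|^2\le(N/N_{U_k})\|v\|^2$. Write $V_x$ for the matrix $V(x,\cdot,\cdot)$. Then
$$\langle v,T^{k-1}\rangle=\sum_x\xi_x,\qquad\xi_x=H^{k-1}(x,\cdot)^\top V_x\,s^k(x,\cdot).$$
The $\xi_x$ are conditionally independent, because each depends on $s^k$ only through $s^k(x,\cdot)$. Repeated use of (A.2) gives the deterministic bound
$$\|H^{k-1}(x,\cdot)\|^2\le e^d\sum_{i:\,i_G=x}X_i^2\le e^dK^2N/N_G=:M^2,$$
where the second inequality holds because $\{i:i_G=x\}$ is a disjoint union of lines. So $|\xi_x|\le M\|V_xs^k(x,\cdot)\|$.

For a unit vector $u$ and random signs $s$, $\mathbb E\exp(\langle u,s\rangle^2/4)\le\sqrt2$. Jensen's inequality over the rows of $V_x$ therefore gives $\mathbb E[\exp\{\xi_x^2/(4M^2\|V_x\|_F^2)\}\mid\mathcal F_k]\le\sqrt2$ whenever $V_x\ne0$. Thus $\xi_x$ is sub-Gaussian, and after centring its exponential moment is at most $\exp(CM^2\|V_x\|_F^2)$. Multiplying over $x$ and using $N_GN_{U_k}=N_{U_{k-1}}N_{S_k}$,
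$$\mathbb E\big[\exp\langle v,T^{k-1}-T^k\rangle\mid\mathcal F_k\big]\le\exp\Big(\frac{CN^2\|v\|^2}{N_{U_{k-1}}N_{S_k}}\Big).$$
Successive conditioning and (A.1) give $\mathbb E\exp\langle v,T-X\rangle\le\exp(C_1N^{2-\kappa}\|v\|^2)$ for a constant $C_1$.

*Step 3: the two representations.* Take $\delta^2=N^{\kappa-2}/(2C_1)$. Then $\mathbb E\exp\langle v,\delta(T-X)\rangle\le\exp(\|v\|^2/2)$, so $\Sigma:=\mathrm{Cov}(\delta T)\preceq I$. Let $T'$ be an independent copy of $T$, and let $\zeta\sim\mathcal N(0,I-\Sigma)$ be independent of both. With $Y=\delta T-\delta T'+\zeta$,
$$Y=X\delta+(-\delta T')+\{\zeta+\delta(T-X)\}=-X\delta+\delta T+\{\zeta-\delta(T'-X)\}.$$
Each array in braces is independent of the fixed-effect beside it, has covariance $I$, and has law in $\mathcal E$.

Finally, $|\widehat\beta-\delta|+|\widehat\beta+\delta|\ge2\delta$, and the same holds with $\mathbb E\widehat\beta$ in place of $\widehat\beta$. Conditioning on $A^+$ in one representation and on $A^-$ in the other gives the claims about risk and bias. ∎

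**Proof of Proposition 1.** This proof uses Lemmas A.1 and A.2 below. Index the terms of $B$ by $j=1,\dots,J=2L$. Delete columns so that the number left equals the maximal rank of $B(\theta)$ and they are linearly independent on a dense open set of $\theta$. By continuity, suprema over $\mathcal P$ may be taken over this set.

The vector $B(\theta)a$ is a polynomial of bounded degree in $O(p)$ variables $(\theta,a)$. Lemma A.2 therefore gives the first claim.

For the second, (4) gives $q_j\lesssim N^{\kappa/2}$. Call $j$ *critical* if $q_j\asymp N^{\kappa/2}$, in which case also $p_j\lesssim N^{\kappa/2}$. Each $q_j$ is zero or has the exact order of a power of $N$. So the sum $q'$ of the non-critical $q_j$ satisfies $q'\lesssim N^{\kappa/2-c}$. Split $B$ into its non-critical columns $B'$ and its critical columns $B''$, and let $P'$ project onto the span of $B'$.

*Critical terms.* The matrix $P-P'$ projects onto the vectors of the form
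$$f=\det(B'^\top B')\,(I-P')B''a .$$
By Cramer's rule $f$ is a polynomial. It has bounded degree in $a$ and the critical parameters, which number $O(N^{\kappa/2})$ in all, and degree $O(N)$ in the other $q'$ parameters. By Cauchy–Schwarz and Lemma A.2,
$$\mathbb E\sup|\langle(P-P')g',g\rangle|\le\mathbb E\sup\|(P-P')g\|^2\lesssim N^{\kappa/2}+q'\log N\lesssim N^{\kappa/2}.$$

*Non-critical terms.* For $\rho>0$, drop from $B'$ the terms with $p_j\le\rho^2/(9J)$. This changes $P'$ by a projection of rank at most $\rho^2/9$, hence by at most $\rho/3$ in Frobenius norm. The maximal minors of what remains have degree at most $2^dp_j$ in $\theta^j$. Lemma A.1, applied at separation $\rho/3$, shows that the family of all $P'$ has a $\rho$-net, drawn from the family, with log-cardinality at most
$$H(\rho)=\sum_{j\text{ non-critical}:\ p_j>\rho^2/(9J)}q_j\log(1+Cp_j/\rho^2).$$

Chain along $\rho_s=3\sqrt{Jp}\,2^{-s}$, $s\ge0$. The net at $s=0$ is one point, which contributes at most $\sqrt p$. At level $s\ge1$ there are at most $e^{2H(\rho_s)}$ increments $\Delta$. Each is a difference of two projections, with $\|\Delta\|_F\le3\rho_s$ and $\|\Delta\|\le\min\{1,3\rho_s\}$. For $|t|\,\|\Delta\|\le1/2$,
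$$\mathbb E\exp(t\langle\Delta g',g\rangle)=\prod_k\big(1-t^2\sigma_k(\Delta)^2\big)^{-1/2}\le\exp(t^2\|\Delta\|_F^2).$$
The resulting maximal inequality, summed over the levels, gives
$$\begin{aligned}\mathbb E\sup|\langle P'g',g\rangle|&\lesssim\sqrt p+\sum_{s\ge1}\Big[\rho_s\sqrt{1+H(\rho_s)}+\min\{1,\rho_s\}\big(1+H(\rho_s)\big)\Big]\\&\lesssim\sqrt p+\sum_j\sqrt{p_jq_j}+(1+q')\log^2N .\end{aligned}$$
The last step uses the fact that term $j$ enters $H(\rho_s)$ only when $\rho_s\lesssim\sqrt{p_j}$. By (4), and since $p$ grows as a power of $N$, the right side is $O(N^{\kappa/2}+\sqrt p)$. ∎

**Proof of Theorem 2.**

*Step 1: the instrument.* The comparison inequality and Proposition 1 give $\mathbb E\,\omega(\eta)\lesssim\Lambda$ and $\mathbb E\sup_P\|P\eta\|\lesssim\sqrt p=o(\sqrt N)$. By Assumption 3, $\|\eta\|$, $\|X\|$ and $\langle\eta,\Gamma\rangle$ are $O_p(\sqrt N)$, and $\|\eta\|_\infty=O_p(\sqrt{\log N})$. With probability approaching one,
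$$\inf_P\langle(I-P)\eta,X\rangle\ge\|\eta\|^2-|\langle\eta,\Gamma\rangle|-\|X\|\sup_P\|P\eta\|\ge N/(2K^2).$$
So $2K^2\eta$ is feasible in Algorithm 1, with objective value $O_p(1)$. The minimiser $Z$ depends only on $X$, and satisfies
$$\|Z\|=O_p(\sqrt N),\qquad\|Z\|_\infty=O_p(\log N),\qquad\omega(Z)=O_p(\Lambda). \tag{A.3}$$

*Step 2: the min–max.* Any $A,A'\in\mathbb A$ lie together in the column space of some $B(\theta)$. Approach $\theta$ through points of maximal rank and take a limit point of the projections. This shows that $\mathcal P(A)\cap\mathcal P(A')$ is non-empty. With $A$ the true array, it follows that
$$\min_{P\in\mathcal P(A)}b(P)\le\widehat\beta\le\max_{P\in\mathcal P(A)}b(P). \tag{A.4}$$
For $P\in\mathcal P(A)$ the fixed-effects are removed exactly:
$$b(P)-\beta=\frac{\langle Z,\varepsilon\rangle-\langle PZ,\varepsilon\rangle}{\langle Z,X\rangle-\langle PZ,X\rangle}.$$
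The denominator is at least $N$. The comparison inequality gives $\mathbb E|\widehat\beta-\beta|\lesssim(\|Z\|+\omega(Z))/N$, and the first claim follows from (A.3), Proposition 1 and (4).

*Step 3: the expansion.* If $\kappa<1$, then $\omega(Z)=o_p(\sqrt N)$. Since $\sup_P\|PZ\|\le\sqrt{\pi/2}\,\omega(Z)$, this gives $\sup_P|\langle PZ,X\rangle|=o_p(N)$ and $\langle Z,X\rangle\ge N-o_p(N)$. For $P\in\mathcal P(A)$,
$$\Big|b(P)-\beta-\frac{\langle Z,\varepsilon\rangle}{\langle Z,X\rangle}\Big|\le\frac{|\langle PZ,\varepsilon\rangle|}{N}+\frac{|\langle Z,\varepsilon\rangle|\,|\langle PZ,X\rangle|}{N|\langle Z,X\rangle|}.$$
The expected supremum of the right side is $o_p(N^{-1/2})$, and (A.4) yields (5). ∎

**Proof of Corollary 1.** Let $\eta_{\rm line}$ be the restriction of $\eta$ to a line of length $N_n$. The identity $\exp(t\|x\|^2)=\mathbb E\exp(\sqrt{2t}\langle g,x\rangle)$ and Assumption 3(ii) give $\mathbb E\exp\{\|\eta_{\rm line}\|^2/(8K^2)\}\le2^{N_n/2}$. By Markov's inequality and a union bound over at most $dN$ lines, Assumption 2 holds with a larger constant, with probability approaching one. Theorem 1 then applies when $\kappa>0$.

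The submodel with $A=0$ and standard normal errors is a normal location problem, which gives $R(X)\gtrsim1/\|X\|\gtrsim N^{-1/2}$. Theorem 2 supplies the matching upper bound. The claim about bias follows from Theorem 1 when $\kappa\ge1$, and from (5) and $\mathbb E\langle Z,\varepsilon\rangle=0$ when $\kappa<1$. ∎

**Proof of Corollary 2.** Let $s_N^2=\sum_iZ_i^2\,\mathbb E\varepsilon_i^2$. Since $\|Z\|\ge N/\|X\|$, $N/s_N^2=O_p(1)$. The errors have bounded fourth moments, and $\|Z\|_\infty/s_N=o_p(1)$ by (A.3). Lyapunov's theorem gives $\langle Z,\varepsilon\rangle/s_N\to_d\mathcal N(0,1)$, and Chebyshev's inequality gives $\sum_iZ_i^2\varepsilon_i^2/s_N^2\to_p1$.

It remains to replace $\varepsilon$ by $\widehat\varepsilon$. Put $e=\varepsilon-X(\widehat\beta-\beta)$ and $\Delta=\widehat P(A+e)-A$, so that $\widehat\varepsilon=e-\Delta$. Because $\mathcal P(A)$ is non-empty, $\|\widehat\varepsilon\|\le\|e\|$, and so $\|\Delta\|^2\le2\langle e,\Delta\rangle$. The vector $\Delta$ is a limit of sums of $3L$ terms $B_\ell(\theta^\ell)a^\ell$. Such sums are values of a polynomial of bounded degree in $O(p)$ variables. Lemma A.2, the comparison inequality and $\|X(\widehat\beta-\beta)\|=O_p(1)$ give $\|\widehat\varepsilon-\varepsilon\|^2=O_p(p)$. Hence
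$$\sum_iZ_i^2(\widehat\varepsilon_i-\varepsilon_i)^2=O_p(p\log^2N)=o_p(N).$$
All these bounds are uniform. Together with (5) and $\langle Z,X\rangle=O_p(N)$, they give the result. ∎

**Proof of Theorem 3.** Suppose a pattern on three dimensions contains at most one pair. Then each set that enlarges $U_{k-1}$ is disjoint from it, so $\kappa(\mathcal S)\le1$. Otherwise (3) gives $\kappa(\mathcal S)=1+w_n$, where $n$ is the index shared by its two largest pairs. In part (i), relabel so that $\kappa=1+w_1$ and take $Q_{ijt}=a_{ij}b_{it}$. In part (ii), take $Q_{ijt}=a_{ij}b_{it}c_{jt}$. In both cases the blocks are random signs.

For small $v>0$, compare two hypotheses in (6):

* $H_0$: $\beta=v$, $A=0$, $\mathrm{Var}(\eta_i)=1$ and $\mathrm{Var}(\varepsilon_i)=1-v^2$;
* $H_1$: $\beta=0$, $A=\sqrt v\,Q$ and $\mathrm{Var}(\eta_i)=\mathrm{Var}(\varepsilon_i)=1-v$.

Under both, $X-Y$ has the same law and is independent of $X+Y$. The array $(X+Y)/\sqrt{2(1+v)}$ is distributed as $g$ under $H_0$, and as $\sqrt\rho\,Q+\sqrt{1-\rho}\,g$ under $H_1$, where $\rho=2v/(1+v)$. Put $\lambda=\rho/(1-\rho^2)\asymp v$. The entrywise product of two independent copies of $Q$ has the law of $Q$. A Gaussian integral in each cell then shows that the chi-square divergence satisfies
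$$1+\chi^2=(1-\rho^2)^{-N/2}e^{-N\rho\lambda}\,\mathbb Ee^{\lambda\sum Q_{ijt}}=e^{-N\lambda^2/2+O(N\lambda^4)}\,\mathbb Ee^{\lambda\sum Q_{ijt}}. \tag{A.5}$$
Below, $\epsilon>0$ is a small constant. Both parts use $\cosh x\le e^{x^2/2}$, and the bound $\mathbb E\exp(x\langle u,s\rangle^2/2)\le(1-x)^{-1/2}$ for unit $u$, random signs $s$ and $0\le x<1$.

(i) Take $\lambda=\epsilon N^{-1/2}N_1^{1/4}$, so that $\lambda^2N_2N_3=\epsilon^2N_1^{-1/2}$. Averaging over $a$ and then $b$,
$$\mathbb Ee^{\lambda\sum Q_{ijt}}\le\mathbb E\exp\Big(\frac{\lambda^2N_2}{2}\sum_i\Big(\sum_tb_{it}\Big)^2\Big)\le(1-\lambda^2N_2N_3)^{-N_1/2}\le e^{N\lambda^2/2+\epsilon^4}.$$

(ii) Take $\lambda=\epsilon(N_1N_3)^{-1/2}\asymp\epsilon N^{\kappa/2-1}$. The matrix $G=b^\top b-N_1I$ has zero diagonal, and $\lambda^2\|G\|\le\epsilon^2$. Average over $a$, and then over $c$ using Hanson–Wright:
$$\mathbb Ee^{\lambda\sum Q_{ijt}}\le e^{N\lambda^2/2}\,\mathbb E\exp\Big(\frac{\lambda^2}2\sum_jc_{j\cdot}^\top Gc_{j\cdot}\Big)\le e^{N\lambda^2/2}\,\mathbb E\exp\big(CN_2\lambda^4\|G\|_F^2\big).$$
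Each off-diagonal entry of $G$ is a sum of $N_1$ random signs. By $N_2\asymp N_1$ and Jensen's inequality over these entries, the last expectation is at most $\mathbb E\exp(C\epsilon^4G_{12}^2/N_1)\le(1-2C\epsilon^4)^{-1/2}$.

In both cases $N\lambda^4\lesssim\epsilon^4$, so (A.5) gives $\chi^2\lesssim\epsilon^4$. For small $\epsilon$ the total variation distance is at most $1/3$. Any estimator therefore errs by at least $v/2$ with probability at least $1/3$, either under $H_0$ or under some realisation of $Q$ in $H_1$. ∎

### A.2 Supplementary results

Zhang and Kileel (2023) bound covering numbers of polynomial images, with a term that is logarithmic in the ambient dimension. Proposition 1 needs a bound for subspaces of growing dimension, without that term. The proof below counts derivatives of high tensor powers, a device familiar from the theory of Seshadri constants (Demailly 1992).

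**Lemma A.1 (Packing a polynomial family of subspaces).** *Let $B(\theta)$ be an $N\times r$ matrix of polynomials in $\theta=(\theta^1,\dots,\theta^J)$, with $\theta^j\in\mathbb R^{q_j}$. Suppose its $r\times r$ minors have degree at most $D_j$ in $\theta^j$. Let $B$ have rank $r$ at $\theta_1,\dots,\theta_M$, and let $P_1,\dots,P_M$ be the projections onto its column spaces there. If $\|P_a-P_b\|_F\ge\rho>0$ for all $a\ne b$, then*
$$M\le\prod_{j=1}^J\big(1+32JD_j/\rho^2\big)^{q_j}.$$

**Proof.** Take an integer $k$ with $e^{-k\rho^2/32}<1/M$. Put $\tau=\lfloor k\rho^2/(32J)\rfloor$ and $t=J\tau$. The argument takes place in the Euclidean space $(\bigwedge^r\mathbb R^N)^{\otimes k}$.

*Step 1: independent subspaces.* Let $T_a=P_a+\frac12(I-P_a)$ and $\mathbf T_a=(\bigwedge^rT_a)^{\otimes k}$. The symmetric operator $\mathbf T_a$ has eigenvalues $2^{-s}$. The corresponding eigenspace is spanned by products of $kr$ vectors, $s$ of them from the kernel of $P_a$ and the rest from its range. Let $F_a$ be the sum of the eigenspaces with $s\le t$. For unit vectors $x\in F_a$ and $y\in F_b$ with $a\neq b$,
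$$|\langle x,y\rangle|=|\langle\mathbf T_a^{-1}x,\mathbf T_a\mathbf T_b\,\mathbf T_b^{-1}y\rangle|\le4^t\|\mathbf T_a\mathbf T_b\|=4^t\prod_{l=1}^r\sigma_l(T_aT_b)^k .$$
Let $\bar P=(P_a+P_b)/2$. The Bhatia–Kittaneh inequality gives $\sigma_l(T_aT_b)\le\frac14+\frac34\sigma_l(\bar P)$. The parallelogram law gives $\|\bar P\|_F^2\le r-\rho^2/4$, and so
$$\sum_{l\le r}\sigma_l(\bar P)\le\sqrt{r(r-\rho^2/4)}\le r-\rho^2/8 .$$
Since $u\le e^{u-1}$, it follows that $\prod_{l\le r}\sigma_l(T_aT_b)\le e^{-3\rho^2/32}$. Also $4^t\le e^{2k\rho^2/32}$. Hence $|\langle x,y\rangle|<1/M$. Any Gram matrix of unit vectors taken from distinct $F_a$ is thus strictly diagonally dominant, so the sum $F_1+\dots+F_M$ is direct.

*Step 2: independent derivatives.* Let $b_1,\dots,b_r$ be the columns of $B$. Let $\mu(\theta)\in\mathbb R^m$ list all monomials of degree at most $\tau$ in each $\theta^j$. Define
$$\Phi(\theta)=\big(b_1(\theta)\wedge\dots\wedge b_r(\theta)\big)^{\otimes k}\otimes\mu(\theta).$$
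Consider the derivatives $\partial^\alpha\Phi(\theta_a)$ of order at most $\tau$ in each $\theta^j$. In every term of the Leibniz expansion, at most $t$ of the $kr$ columns are differentiated, and the others lie in the range of $P_a$. These derivatives therefore belong to $F_a\otimes\mathbb R^m$.

For each $a$ they are also linearly independent. Suppose that $\sum_\alpha c_\alpha\partial^\alpha\Phi(\theta_a)=0$, and let $\alpha_0$ have maximal total order among the $\alpha$ with $c_\alpha\ne0$. Let $h$ be a coordinate of $(b_1\wedge\dots\wedge b_r)^{\otimes k}$ with $h(\theta_a)\ne0$. The function $h(\theta)(\theta-\theta_a)^{\alpha_0}$ is a linear combination of the coordinates of $\Phi$. Applying the relation to it gives $c_{\alpha_0}\alpha_0!\,h(\theta_a)=0$, a contradiction.

*Step 3: counting.* By Steps 1 and 2, the derivatives at all $M$ points are jointly independent. They lie in the span of the coefficient vectors of $\Phi$, which has degree at most $kD_j+\tau$ in $\theta^j$. Therefore
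$$M\prod_j\binom{\tau+q_j}{q_j}\le\prod_j\binom{kD_j+\tau+q_j}{q_j},$$
which implies $M\le\prod_j\big(1+kD_j/(\tau+1)\big)^{q_j}$. The claim follows from $\tau+1>k\rho^2/(32J)$. ∎

**Lemma A.2.** *Let $f(\theta)\in\mathbb R^N$ be a polynomial of degree at most $D_j$ in $\theta^j\in\mathbb R^{q_j}$, for $j=1,\dots,J$. Then*
$$\mathbb E\sup_{f(\theta)\ne0}\frac{\langle f(\theta),g\rangle^2}{\|f(\theta)\|^2}\le C_J\Big(1+\sum_jq_j\log(2+D_j)\Big).$$

**Proof.** Unit vectors satisfy $\min_\pm\|u\pm v\|\le\|uu^\top-vv^\top\|_F$. By Lemma A.1 with $r=1$, the set of vectors $\pm f/\|f\|$ has covering number at most $2\prod_j(1+32JD_j/\rho^2)^{q_j}$ at radius $\rho$. Dudley's inequality bounds the mean of $\sup|\langle f,g\rangle|/\|f\|$ by the square root of the stated order. This supremum is a 1-Lipschitz function of $g$, so its variance is at most one. ∎
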